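# On linear images of periodic polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract**

Linear images of polyhedra are closed, and Farkas' lemma and linear programming duality rest on this fact. We determine what remains of it when a finite list of linear inequalities with rational coefficients is repeated at every point of $\mathbb Z^2$ or $\mathbb N^2$. The unknowns are real, and no boundary or growth condition is imposed. We prove that the projections of such periodic polyhedra to finitely many coordinates are exactly the effectively analytic ($\Sigma^1_1$) convex sets. Hence the solvability of these systems is undecidable, in fact $\Sigma^1_1$-complete, while for the index set $\mathbb N$ it was recently shown to be decidable. As an application we show that no theorem of the alternative with a Borel set of certificates holds for these systems, and we describe the optimal values of the corresponding linear programs.

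**Keywords:** closedness theorems, periodic linear programs, Farkas' lemma, undecidability

## 1 Introduction

A finite system of linear inequalities is either solvable or refuted by a nonnegative combination of its rows. For infinite systems this fails. For example, consider

$$u(x)\ge 0,\qquad u(x+1)\le u(x)-1\qquad (x\in\mathbb N).$$

There is no solution, although every finite subsystem has one. The right hand side lies in the closure of the cone of solvable right hand sides, but not in the cone itself.

In finite dimension this phenomenon is well understood. Ujvári [15], unifying two theorems of Rockafellar [13], gives a regularity condition for the closedness of $AC+P$, where $C$ is a closed convex set and $P$ is a polyhedron. He then derives a Farkas theorem and strong duality from closedness. If $C$ is also a polyhedron, no condition is needed. If closedness fails, exact theorems of the alternative are still available for conic systems (Ramana [12], Liu and Pataki [8]).

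In this paper we ask how much of this theory survives for infinite polyhedra that are given by finitely many data and look the same at every point. A *periodic system* is

$$(S_b):\qquad A_0u(x,y)+A_1u(x+1,y)+A_2u(x,y+1)\ \ge\ Bb+c\qquad ((x,y)\in I).$$

Here $A_0,A_1,A_2,B$ are rational matrices, $c$ is a rational vector, $b\in\mathbb R^m$ is a parameter, and $I$ is $\mathbb Z^2$ or $\mathbb N^2$. The unknown $u$ assigns a real vector to each point of $I$. The solution set is a *periodic polyhedron*. Our main result, Theorem 1.3, describes the sets $\{b:(S_b)\text{ is solvable}\}$ completely.

We use the following notation. The set $\mathbb N$ contains $0$, $\|\cdot\|$ is the maximum norm, and $b_0:=1$. We write $F\le O(G)$ if $F\le CG$ for some constant $C$, which may depend on the system and on the solution at hand. A subset of $\mathbb R^m\times\mathbb N^{\mathbb N}$ is *effectively closed* if its complement is the union of a recursively enumerable (r.e.) family of products of rational open boxes and cylinders. The projections of such sets to $\mathbb R^m$ are the *$\Sigma^1_1$ sets*. They include all semialgebraic sets with rational data and all arithmetical sets of integers.

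The following results will be used without proof.

- If $C\subseteq\mathbb R^m$ is a nonempty convex set and $b\notin\operatorname{ri}C$, then there is a vector $a$ with $a^T(z-b)>0$ for all $z\in\operatorname{ri}C$ ([15, Theorem 2.2]).
- Every r.e. subset of $\mathbb N^3$ is the projection of the set of zeros in $\mathbb N^r$ of an integer polynomial, for some $r$ (the Davis–Putnam–Robinson–Matiyasevich theorem [9]).
- The $\Sigma^1_1$ sets are closed under finite unions and intersections, quantifiers over integers, and existential quantifiers over real sequences. There is a $\Sigma^1_1$-complete subset of $\mathbb N$, and it is not arithmetical. There is a $\Sigma^1_1$ subset of $\mathbb R$ that is not Borel. An analytic set with analytic complement is Borel ([7], [11]).
- (Stationary phase, [6, Theorem 7.7.5].) Let $\Phi_v$ be a smooth family of real functions on a compact interval, with $v$ in a compact interval. Suppose that each $\Phi_v$ has exactly one critical point $\theta_v$, which is interior and nondegenerate. Let $a$ be smooth and supported in the interior. Then, uniformly in $v$ and for $y\ge1$,
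$$\int e^{iy\Phi_v}a=\Big(\frac{2\pi}{y|\Phi_v''(\theta_v)|}\Big)^{1/2}e^{iy\Phi_v(\theta_v)\pm i\pi/4}a(\theta_v)+O(y^{-3/2}\|a\|_{C^4}),$$
where the sign is that of $\Phi_v''(\theta_v)$.

Let $A$ be the operator on the left hand side of $(S_b)$, and let $P$ be the cone of nonpositive functions. The first theorem is classical, see Duffin [2]. It follows from the finite Farkas lemma and the definition of the product topology.

**Theorem 1.1.** *Consider the statements*

*a) $(S_b)$ is solvable;*

*b) every finite subsystem of $(S_b)$ is solvable;*

*c) no nonnegative combination of finitely many inequalities of $(S_b)$ gives $0\ge1$.*

*Then a) implies b), and b) is equivalent to c). If $\operatorname{Im}A+P$ is closed in the product topology, then all three are equivalent.*

With one index instead of two, statement a) is the nontermination of a linear constraint loop. Its decidability was open for a long time. Guilmant, Lefaucheux, Ouaknine and Worrell [4] settled the case of two unknown sequences, and the general case was solved recently.

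**Theorem 1.2** ([16], [17]). *For rational data, the solvability of $A_0u(x)+A_1u(x+1)\ge c$ $(x\in\mathbb N)$ in real vectors is decidable and NP-complete. A solvable system has a solution that is an exponential polynomial.*

So with one index the failure of closedness does limited harm. We show that with two indices it is as severe as it can be.

**Theorem 1.3.** *For a set $D\subseteq\mathbb R^m$ the following statements are equivalent:*

*a) $D$ is convex and $\Sigma^1_1$;*

*b) for some periodic system, $D=\{b:(S_b)\text{ is solvable on }\mathbb Z^2\}$;*

*c) for some periodic system, $D=\{b:(S_b)\text{ is solvable on }\mathbb N^2\}$.*

*If a) holds, then one system serves for both b) and c). It can be chosen so that all its finite subsystems are solvable for every $b\in\mathbb R^m$.*

If we treat $b$ as an unknown that is required to be constant, then $D$ becomes the projection of a periodic polyhedron to $m$ coordinates.

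Undecidability is familiar for periodic systems in 0–1 variables, by Berger's theorem on dominoes [1]. With an additional recurrence condition the domino problem is $\Sigma^1_1$-complete (Harel [5]). These constructions depend on discreteness and do not survive linear relaxation. For real variables, the closest work we know is [16], [17], and the local-global principle of Einsiedler, Mouat and Tuncel [3] for positive elements of polynomial modules. The latter concerns finite certificates as in Theorem 1.1 c). For entropy cones, closedness of linear images was recently shown to be a $\Pi^1_1$-complete problem [18].

The difficulty in Theorem 1.3 is that translates and averages of solutions are solutions. If there is a bounded solution, then averaging over large squares and applying the Bolzano–Weierstrass theorem gives a constant one. No system can mark an origin, and any pattern drawn on the scale of the lattice can be blurred away.

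We overcome this with a wave whose wavelength tends to infinity, so that translations do not affect its limiting phase. A discrete Schrödinger equation forces every solution to contain such a wave. Its crests serve as a copy of the integers, and on this copy we can do arithmetic.

In §2 we prove the necessary separation and oscillation lemmas. §3 contains the proof of Theorem 1.3. In §4 we apply it to Farkas' lemma and duality.

## 2 Separation and oscillation

We begin by writing a convex $\Sigma^1_1$ set as a linear image of a set of null sequences. The separation argument below is the usual proof that a convex set in $\mathbb R^m$ contains the barycentres of the probability measures it carries [14].

**Lemma 2.1.** *Let $D\subseteq\mathbb R^m$ be convex and $\Sigma^1_1$. Then there are r.e. sets $E_+,E_-\subseteq\mathbb N^3$ such that $b\in D$ if and only if some real sequence $\xi_i\to0$ satisfies*

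$$\xi_i=b_i\quad(0\le i\le m),\qquad \pm(\xi_i+\xi_j-\xi_l)\ge0\quad((i,j,l)\in E_\pm).\tag{1}$$

*Proof.* Let $D$ be the projection of the effectively closed set $F$. A *node* is a finite sequence $\nu$ of pairs $(a_l,n_l)\in\mathbb Q^m\times\mathbb N$, $1\le l\le|\nu|$. Let $a_\nu$ be its last rational point. We number the pairs and the nodes effectively. We write $\nu i$ for the extension of $\nu$ by the $i$-th pair, and $\#\nu$ for the number of $\nu$.

Let $\mathcal T$ be the set of nodes with the following two properties for all relevant $l$:

- $\|a_{l+1}-a_l\|\le2^{-l-1}$;
- the product of the closed ball of radius $2^{-l}$ about $a_l$ and the cylinder $[n_1,\dots,n_l]$ lies in none of the first $l$ basic sets enumerated in the complement of $F$.

Then $\mathcal T$ is a computable tree. Along each infinite branch the points $a_\nu$ converge to a limit $d$, and $\|d-a_\nu\|\le2^{-|\nu|}$. The set of these limits is $D$.

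Take unknowns $\varphi_\nu\ge0$ and $z_\nu\in\mathbb R^m$ for all nodes, and $\delta_N$ for $N\in\mathbb N$. Consider the linear conditions

$$\begin{gathered}(\varphi_\emptyset,z_\emptyset)=(b_0,b),\qquad \varphi_\nu=0\ \ (\nu\notin\mathcal T),\qquad \|z_\nu-\varphi_\nu a_\nu\|\le2^{-|\nu|}\varphi_\nu\ \ (\nu\ne\emptyset),\\ \Big\|(\varphi_\nu,z_\nu)-\sum_{i<N}(\varphi_{\nu i},z_{\nu i})\Big\|\le2^{\#\nu}\delta_N .\end{gathered}\tag{2}$$

We claim that $b\in D$ if and only if (2) has a solution with $\delta_N\to0$, and that this solution can then be chosen bounded.

Let $b$ be the limit of a branch. Put $(\varphi_\nu,z_\nu)=(1,b)$ on the branch and $0$ elsewhere, and take the least admissible $\delta_N$. The left hand side of the last inequality is at most $\|(1,b)\|$, and for each fixed $\nu$ it vanishes when $N$ is large. So $\delta_N\to0$.

Conversely, suppose that (2) holds and $\delta_N\to0$. Then $(\varphi_\nu,z_\nu)=\sum_i(\varphi_{\nu i},z_{\nu i})$. Hence every node with $\varphi_\nu>0$ lies on an infinite branch along which $\varphi$ is positive. The limits of these branches form a nonempty set $D'\subseteq D$.

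Suppose that $b\notin D$. Separating $b$ from $\operatorname{conv}D'$, we get a vector $a$ such that $a^T(d-b)\ge0$ on $D'$, with strict inequality at some $d'\in D'$. Put $\mu_\nu=a^T(z_\nu-\varphi_\nu b)$. Then $\mu_\nu=\sum_i\mu_{\nu i}$ and $\mu_\emptyset=0$.

If $|\nu|=l\ge1$ and $\varphi_\nu>0$, then $z_\nu/\varphi_\nu$ is within $2^{1-l}$ of a point of $D'$. Thus $\mu_\nu\ge-C2^{-l}\varphi_\nu$ for all nodes of length $l$, where $C$ depends only on $a$. By summation the same inequality holds for all shorter nodes. Letting $l\to\infty$ gives $\mu_\nu\ge0$ for all $\nu$. But $\mu_\nu>0$ far along the branch leading to $d'$. Therefore $\mu_\emptyset>0$, a contradiction. This proves the claim.

Enumerate the scalar unknowns in $\varphi_\nu,z_\nu$, and rescale the $j$-th one by $2^{-j}$. Together with $b_0,\dots,b_m$ and the $\delta_N$, they form a sequence $\xi$. Now $b\in D$ if and only if a null sequence starting with $b_0,\dots,b_m$ satisfies a certain computable list of inequalities $\sum_i n_i\xi_i\ge0$. Each of these has finitely many terms and integer coefficients.

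Finally we split the inequalities. Add unknowns $\xi_{i,l}$ with $\xi_{i,0}=\xi_i$ and $\xi_{i,l}=\xi_{i,l+1}+\xi_{i,l+1}$. For the $j$-th inequality choose $l$ with $2^l\ge j\sum|n_i|$. Write $\sum n_i\xi_{i,l}$ as a sum of terms $\pm\xi_{i,l}$, and add its partial sums as new unknowns. All conditions now have the form (1); in particular, $\sigma\ge0$ can be written as $\sigma+\sigma-\sigma\ge0$. The partial sums of the $j$-th inequality are at most $\sup|\xi_i|/j$ in absolute value. So the enlarged family is again a null sequence. □

Next we pass to a finite description. A *multiplicative system* has finitely many unknown real functions $g_i$ on the positive integers, and finitely many *rules*. A rule consists of a positive integer, called its *modulus*, and an expression

$$R(n)=\sum_j a_j\,g_{i_j}(r_jn)+\sum_{i=0}^m d_ib_i,\tag{3}$$

where $a_j,d_i$ are rational and the $r_j$ are positive integers. Each rule is declared *strong* or *weak*.

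The functions $g_i$ form a *solution* if, as $n\to\infty$ through the integers coprime to the modulus,

$$R(n)\ge-O(1/n)\ \text{ for each strong rule},\qquad R(n)\ge-o(1)\ \text{ for each weak rule}.$$

A solution is *regular* if $g_i(n)=O(n^{1/4})$ and every strong rule satisfies $R(n)\ge0$ for all $n$ coprime to its modulus.

The next proof stores tuples of integers as exponents of primes, a device familiar from the work of Gödel and Minsky [10].

**Lemma 2.2.** *Let $D\subseteq\mathbb R^m$ be convex and $\Sigma^1_1$. Then there is a multiplicative system such that*

*a) for $b\in D$ it has a regular solution;*

*b) for $b\notin D$ it has no solution.*

*Proof.* Choose integer polynomials $P_\pm(s_1,\dots,s_r)$ whose zeros in $\mathbb N^r$ project onto $E_\pm$ in the first three coordinates. Let $p_0,p_1,\dots,p_r$ be distinct primes with $p_1=2$. Fix $d\ge2$ that is at least the degree of both $P_\pm^2$.

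The unknowns are $\zeta_1,\zeta_2,\zeta_3,\varepsilon$, and one function $g_\alpha$ for each monomial $s^\alpha$ of degree at most $d$. For a polynomial $Q=\sum\gamma_\alpha s^\alpha$ put $g[Q]=\sum\gamma_\alpha g_\alpha$. Let $e_i$ be the $i$-th unit vector. An equation, or a bound on an absolute value, stands for two rules.

The strong rules of modulus 1 are

$$\begin{aligned}
&g_\alpha(p_in)=g[(s+e_i)^\alpha](n)&&(1\le i\le r),\\
&\zeta_l(p_in)=\zeta_l(n)&&(1\le i\le r,\ i\ne l),\\
&|\zeta_l(n)-\zeta_1(n)|\le g[(s_l-s_1)^2](n)&&(l=2,3),\\
&\pm(\zeta_1+\zeta_2-\zeta_3)(n)+g[P_\pm^2](n)\ge0,\\
&g(p_0n)=g(n)&&\text{for every unknown }g\text{ except }\varepsilon,\\
&2\varepsilon(2n)\le\varepsilon(n).
\end{aligned}$$

The strong rules of modulus $p_1\cdots p_r$ are

$$g_\alpha(n)=0\quad(\alpha\ne0),\qquad \zeta_1(2^in)=b_i\quad(0\le i\le m).$$

The weak rules, of modulus 1, are $|\zeta_1(n)|\le\varepsilon(n)$.

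a) Take $\xi$ from Lemma 2.1 and put $K=3\sup|\xi_i|$. Let $s_i$ be the exponent of $p_i$ in $n$, and set

$$g_\alpha(n)=Ks^\alpha,\qquad \zeta_l(n)=\xi_{s_l},\qquad \varepsilon(n)=2^{-s_1}(n/2^{s_1})^{1/4}.$$

These functions are $O(n^{1/4})$. The strong rules hold without error, since a nonzero square of an integer is at least 1. The weak rules hold because $\xi_{s_1}$ is small when $s_1$ is large, while $\varepsilon(n)\to\infty$ if $n\to\infty$ with $s_1$ bounded.

b) Suppose that a solution is given. For each unknown $g\ne\varepsilon$ we have $g(p_0n)=g(n)+O(1/n)$. So the limit $g^*(n)=\lim_jg(p_0^jn)$ exists, and $g^*(n)=g(n)+O(1/n)$. The moduli are coprime to $p_0$. Hence the functions $g^*$ satisfy without error all strong rules not involving $\varepsilon$.

Let $n=p_1^{s_1}\cdots p_r^{s_r}$. By induction $g^*_\alpha(n)=Ks^\alpha$, where $K=g_0^*(1)$. The value $\zeta_l^*(n)$ depends only on $s_l$. The third rule, used with $s_l=s_1$, shows that $\zeta^*_l(n)=\xi_{s_l}$ for a single sequence $\xi$. This sequence starts with $b_0,\dots,b_m$. The fourth rule, used at the zeros of $P_\pm$, gives the inequalities in (1).

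The sixth rule gives $\varepsilon(2^N)\le O(N2^{-N})$. By the weak rules $\zeta_1(2^N)\to0$, and therefore $\xi_N\to0$. Thus $b\in D$ by Lemma 2.1. □

We now turn to the lattice. During the construction an inequality attached to a point $k=(x,y)$ may involve the unknowns at finitely many points $k+e$. Equations are allowed, and complex unknowns stand for pairs of real ones. For an integer $\kappa\ge2$, fixed in Lemma 2.4, put

$$\Omega=\{(x,y)\in\mathbb Z^2:\ y\ge0,\ x\ge-\kappa y\}.$$

A *solution on $\Omega$* satisfies the conditions attached to the points of $\Omega$. We write $\Delta_x,\Delta_y$ for the forward differences. An *unknown function of $y$* is an unknown $f$ subject to $\Delta_xf=0$, and similarly for $x$.

A *weight* is a positive function on $\mathbb Z^2$ that is a rational linear combination of functions $x^iy^j\beta_1^x\beta_2^y$, where $i,j\in\mathbb N$ and $\beta_1,\beta_2$ are positive rationals. An example is

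$$[y]:=y+2^{-y}.$$

It satisfies $[y]\ge(1+|y|)/2$ for all integers $y$, and $[y]\ge2^{|y|}/2$ for $y\le0$.

**Lemma 2.3.** *Let $W$ be a weight and let $F$ be a rational linear expression in the unknowns and their translates. There is a finite set of periodic conditions, involving additional unknowns and denoted by $F\preceq W$, such that*

*a) if $F\le O(W)$ on $\mathbb Z^2$, then the additional unknowns can be chosen to satisfy the conditions on $\mathbb Z^2$;*

*b) if the conditions hold on $\Omega$, then for some $C$ we have $F(k)\le C\max_{\|e\|\le C}W(k+e)$ for all $k\in\Omega$.*

*Proof.* The translates of $W$ span a finite dimensional space $V$. Choose a basis consisting of translates. The unit translations $\tau_1,\tau_2$ act on $V$ by commuting invertible rational matrices. Take an unknown $\gamma(k)\in V$ and impose

$$\gamma(k+e_i)=\tau_i\gamma(k)\quad(i=1,2),\qquad F(k)\le\gamma(k)(0).$$

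For a), let $\gamma(k)$ be the translate of $CW$ by $k$. For b), the equations give $\gamma(k)(0)=\gamma(0)(k)$ on $\Omega$, and $\gamma(0)$ is a finite combination of translates of $W$. □

We write $|F|\preceq W$ for the pair of conditions $\pm F\preceq W$. For complex $F$ this is applied to the real and imaginary parts.

The following lemma is the core of the construction. It forces a definite oscillation on every solution. The difference scheme used is the Crank–Nicolson scheme for the Schrödinger equation.

**Lemma 2.4.** *There are an integer $\kappa\ge2$, a number $v_0>0$, a finite set of periodic conditions, and a real linear expression $H$ in their unknowns, such that*

*a) some solution on $\mathbb Z^2$ satisfies $|H(x,y)|\le2y^{14}$;*

*b) every solution on $\Omega$ satisfies, for $y\ge1$ and $|x|\le v_0y$,*

$$H(x,y)=c_0\,y^{27/2}\Big(\cos\frac{x^2}{8y}+O\Big(\frac{1+|x|}{y}+\frac{x^4}{y^3}\Big)\Big),\qquad c_0=(4\pi)^{-1/2}.\tag{4}$$

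*Proof.* Define the operators

$$\Lambda\psi(x,y)=2\psi(x,y)-\psi(x+1,y)-\psi(x-1,y),\qquad \sigma\psi(x,y)=\psi(x,y+1),$$

and put $\mathcal D=(1+i\Lambda)\sigma-(1-i\Lambda)$. Under the Fourier transform $\hat\psi(\theta)=\sum_x\psi(x)e^{-ix\theta}$, the operator $\Lambda$ becomes multiplication by $\ell=2-2\cos\theta$. Let

$$U=\frac{1-i\ell}{1+i\ell}=e^{-i\omega},\qquad \omega=2\arctan\ell .$$

Choose a rational $\beta>1$ such that $U$ and $U^{-1}$ are analytic on the strip $|\operatorname{Im}\theta|\le\log\beta$. Choose a rational $\lambda$ larger than the maxima of their absolute values on this strip. Then choose $\kappa\ge2$ with $\beta^\kappa\ge2\lambda$.

The unknowns are a complex function $\psi$ and a real function $h$ of $y$. The conditions are

$$\mathcal D^{15}\psi=0,\qquad \Delta_y^{14}h=14!,\qquad |\psi|\preceq\beta^x(\lambda^y+\lambda^{-y}),\qquad |\psi-h|\preceq\beta^{-x}(\lambda^y+\lambda^{-y}).$$

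Thus on each row $\psi$ passes from $0$ on the far left to $h(y)$ on the far right. Put

$$w(x,y)=\tfrac12\big(\psi(x+1,y)-\psi(x-1,y)\big),\qquad H=\operatorname{Re}\big((1+i)w\big).$$

a) Let $K(x,y)=\frac1{2\pi}\int_{-\pi}^{\pi}U^ye^{ix\theta}d\theta$. Then $|K|\le1$, $\sum_xK(x,y)=1$ and $\mathcal DK=0$. Shifting the contour gives $y^{14}K=O(\beta^{-|x|}\lambda^{|y|})$. Take

$$h=y^{14},\qquad \psi=y^{14}\sum_{x'\le x}K(x',y).$$

The two growth conditions hold by Lemma 2.3 a), and $|H|\le\sqrt2\,y^{14}$.

If $\mathcal Df=0$ and $q$ is a polynomial in $y$, then $\mathcal D(qf)=(\Delta_yq)(1+i\Lambda)\sigma f$. Here $(1+i\Lambda)\sigma f$ is again in the kernel of $\mathcal D$. Applying this 15 times gives $\mathcal D^{15}\psi=0$.

b) Let a solution on $\Omega$ be given. In the half plane $y\ge0$, redefine $\psi$ to be $0$ outside $\Omega$. This does not change $H$ in the region considered, provided that $v_0\le1$.

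Within a bounded distance of the ray $x=-\kappa y$ we have $\psi=O(\beta^{-\kappa y}\lambda^y)=O(2^{-y})$. Therefore $\mathcal D^{15}w$ is supported within a bounded distance of this ray, and it is $O(2^{-y})$ there.

On each row $w$ decays exponentially. So its transform $\hat w_y$ is smooth, and telescoping gives $\hat w_y(0)=h(y)$ and $\hat w_y(\pi)=0$. Put $a_y=U^{-y}\hat w_y$. The transform of $\mathcal D^{15}w$ on row $y$ is

$$(1-i\ell)^{15}\,U^y\,\Delta_y^{15}a_y.$$

Hence $\|\Delta_y^{15}a_y\|_{C^4}=O((1+y)^42^{-y})$. Summing 15 times, we obtain

$$\|a_y\|_{C^4}=O(y^{14}),\qquad a_y(0)=h(y)=y^{14}+O(y^{13}),\qquad a_y(\pi)=0.\tag{5}$$

With $v=x/y$, Fourier inversion gives

$$w(x,y)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{iy(v\theta-\omega(\theta))}a_y(\theta)\,d\theta .$$

The derivative $\omega'=4\sin\theta/(1+\ell^2)$ vanishes on the circle only at $0$ and $\pi$, and both zeros are simple. Near $0$ we have $\omega=2\theta^2+O(\theta^4)$. So for $|v|\le v_0$, with $v_0$ small, there are exactly two critical points,

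$$\theta_0=v/4+O(v^3),\qquad \theta_1=\pi+O(|v|).$$

At the first one, $v\theta_0-\omega(\theta_0)=v^2/8+O(v^4)$ and $\omega''(\theta_0)=4+O(v^2)$.

Split the integral by a fixed smooth partition of unity into an arc around $0$ and an arc around $\pi$. Apply the stationary phase formula to each part. By (5) the second arc contributes $O(y^{27/2}(|v|+1/y))$. Altogether

$$w=(8\pi)^{-1/2}\,y^{27/2}e^{-i\pi/4}\Big(e^{iyv^2/8}+O\big(|v|+yv^4+1/y\big)\Big).$$

Multiplying by $1+i$ and taking real parts gives (4). □

## 3 Proof of the main theorem

The proof consists of seven steps. Step 1 settles the easy implications and reduces the rest to a construction.

**1.** Statements b) and c) each imply a). Indeed, the pairs $(b,u)$ satisfying $(S_b)$ form a convex set defined by a computable list of linear inequalities. Its projection is convex and $\Sigma^1_1$.

Now assume a), and take the multiplicative system of Lemma 2.2. We shall construct finitely many periodic conditions, affine in $b$, with three properties:

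(I) a regular solution of the multiplicative system yields a solution on $\mathbb Z^2$;

(II) a solution on $\Omega$ yields a solution of the multiplicative system;

(III) for every $b$, all finite subsystems are solvable.

This is enough. The cone $\Omega$ is generated by the lattice basis $(1,0),(-\kappa,1)$, so a change of basis turns it into $\mathbb N^2$. After translating $u$, we may assume that all offsets $e$ lie in a square $\{0,\dots,r\}^2$. Introduce unknowns $u_e$ for the points of this square, subject to $u_{e+e_i}(k)=u_e(k+e_i)$. This gives the form $(S_b)$. By Lemma 2.2 the resulting system is solvable on $\mathbb Z^2$ if $b\in D$, and unsolvable even on $\mathbb N^2$ if $b\notin D$.

We start from the conditions of Lemma 2.4, and add further conditions in Steps 2–6. For each unknown we give an *intended value*, to be used for (I). We also record what every solution on $\Omega$ satisfies, to be used for (II). The intended value of $H$ is that of Lemma 2.4 a). The intended values of the functions of $y$ introduced below are $0$ for $y\le0$, and our formulas describe them for $y\ge1$.

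Write $t=y^{1/5}$ for $y\ge1$. Three scales will appear. Errors have size $t^{66}$, the multiplicative system is stored at size $t^{67}$, and the wave has size $y^{27/2}=t^{67.5}$.

**2.** First we show how to impose an inequality along a curve. For an integer $j\ge1$ put

$$x_j(y)=\sqrt j\,t^3,\qquad Z_j=\{(x,y):\ y\ge1,\ |x-x_j(y)|\le x_j(y)/2\},$$

$$S_j=x^{10}-j^5y^6,\qquad W_j=(1+x^{18}+S_j^2)(1+x^4+y^2)+2^{-x}+2^{-y}.$$

Let $\rho=\max(1,|x|^{1/3},|y|^{1/5})$. We claim the following.

(A) If $F\preceq W_j$ holds on $\Omega$, then $F(\lceil x_j(y)\rceil,y)\le O(t^{66})$.

(B) The condition $F\preceq W_j$ can be satisfied if $F\le O(\rho^{70})$ on $\mathbb Z^2$ and $F\le O\big(t^{66}(1+|x-x_j(y)|)\big)$ on $Z_j$.

Within a bounded distance of the curve $x=x_j(y)$ we have $S_j=O(t^{27})$, so $W_j=O(t^{54}\cdot t^{12})$. Thus (A) follows from Lemma 2.3 b).

For (B) we bound $W_j$ from below, writing $c$ for positive constants. On $Z_j$ we have $|S_j|\ge ct^{27}|x-x_j(y)|$, and hence

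$$W_j\ge ct^{66}\big(1+|x-x_j(y)|^2\big).$$

Outside $Z_j$ we have $W_j\ge c\rho^{70}$, by the following two cases.

- If $|x|$ is not between $\frac12$ and $\frac32$ times $\sqrt j\,|y|^{3/5}$, then $1+S_j^2\ge c\rho^{60}$, while $1+x^4+y^2\ge\rho^{10}$.
- At the remaining points other than the origin, $x$ or $y$ is negative, and $|x|$ is comparable to $|y|^{3/5}$. Then one of the exponential terms exceeds $c\rho^{70}$.

So (B) follows from Lemma 2.3 a).

**3.** Next we extract cosines from the wave. Let $M$ be the product of the moduli of all rules. Take unknown functions $f_0,\dots,f_M$ of $y$, and impose

$$|f_j-H|\preceq W_j\quad(1\le j\le M),\qquad |f_0-H|\preceq[y]^{13}(1+x^4).$$

The intended values are $f_j=c_0t^{67.5}\cos(jt/8)$.

On $Z_j$ the error term inside the parentheses of (4) is $O(t^{-2})$. Also

$$\frac{x^2}{8y}=\frac{jt}{8}+O\big(t^{-2}|x-x_j(y)|\big).$$

Hence, for every solution on $\Omega$,

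$$H=c_0t^{67.5}\cos(jt/8)+O\big(t^{65.5}(1+|x-x_j(y)|)\big)\quad\text{on }Z_j.$$

The intended $H$ is $O(\rho^{70})$. So by (B) the intended values satisfy the conditions with $j\ge1$.

Consider $j=0$. If $y\ge1$ and $x^4\le y$, then (4) gives $H=c_0y^{27/2}+O(y^{13})$. At all other points $y^{14}\le O([y]^{13}(1+x^4))$. So the last condition can be satisfied as well.

Conversely, apply (A) for $j\ge1$, and apply Lemma 2.3 b) on the line $x=0$ for $j=0$. We find that every solution on $\Omega$ satisfies

$$f_j(y)=c_0t^{67.5}\cos(jt/8)+O(t^{66})\qquad(0\le j\le M).\tag{6}$$

**4.** Now we bring in the parameters. For $0\le i\le m$ take an unknown $Q_i$ and an unknown function $q_i$ of $y$. Impose

$$\Delta_x^5Q_i=\Delta_y^{12}Q_i=0,\qquad \Delta_x^4\Delta_y^{11}Q_i=4!\,11!\,b_i,\qquad |q_i-Q_i|\preceq W_1.$$

The intended values are $Q_i=b_ix^4y^{11}$ and $q_i=b_it^{67}$. On $Z_1$ their difference is $O(t^{64}|x-x_1(y)|)$, so (B) applies.

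For any solution on $\Omega$, the function $Q_i$ is a polynomial on $\mathbb N^2$. It equals $b_ix^4y^{11}$ plus multiples of monomials properly dividing $x^4y^{11}$. By (A),

$$q_i(y)=b_it^{67}+O(t^{66}).\tag{7}$$

**5.** We represent the unknowns of the multiplicative system. Put

$$\chi(y)=\frac{Mt}{16\pi},\qquad t_n=\frac{16\pi n}{M},\qquad y_n=\lceil t_n^5\rceil .$$

Then $y_n^{1/5}=t_n+O(n^{-4})$ and $\chi(y_n)=n+O(n^{-4})$. For fixed $r$ we also have $y_{rn}=r^5y_n+O(1)$.

For each unknown $g$ of the multiplicative system, take an unknown function $G'$ of $x$. Take also unknown functions $G_r$ of $y$, for $r=1$ and for each multiplier $r$ occurring in the rules. Impose

$$|G'(x)-G_r(y)|\preceq[y]^{13}\big(1+(x-r^5y)^{14}\big).\tag{8}$$

Given a solution on $\Omega$, define

$$g(n):=G_1(y_n)/t_n^{67}.$$

Apply Lemma 2.3 b) to (8) at the point $(y_{rn},y_n)$, and with $r=1$ at the point $(y_{rn},y_{rn})$. This gives $G_r(y_n)=G_1(y_{rn})+O(n^{65})$. Since $t_{rn}=rt_n$, we get

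$$r^{-67}G_r(y_n)=t_n^{67}g(rn)+O(n^{65}).\tag{9}$$

For the intended values, let $g$ belong to a regular solution, and put $g(0)=0$. Let $\bar g$ equal $g(n)$ on $[n-\frac14,n+\frac14]$, and be linear between these intervals. Put

$$G(y)=t^{67}\bar g(\chi(y)),\qquad G'(x)=G(x),\qquad G_r(y)=G(r^5y).$$

Both $\bar g$ and its slope are $O(1+\chi^{1/4})$, and $dt/dy=O(t^{-4})$. Therefore $|G(y+1)-G(y)|\le O((1+|y|)^{13})$ for all integers $y$. With $e=x-r^5y$ it follows that

$$|G(x)-G(r^5y)|\le O\big(|e|(1+|y|+|e|)^{13}\big)\le O\big([y]^{13}(1+e^{14})\big).$$

So (8) can be satisfied. For the intended values we have $r^{-67}G_r(y)=t^{67}\bar g(r\chi(y))$.

**6.** It remains to impose the rules. Consider a rule (3) of modulus $M'$. Let $\Phi_{M'}$ be the cyclotomic polynomial, and put

$$T(\chi)=\big|\Phi_{M'}(e^{2\pi i\chi/M'})\big|^2=\sum_{j=0}^{M}\tau_j\cos(2\pi j\chi/M).$$

The $\tau_j$ are integers. The function $T$ is periodic and nonnegative, and it vanishes exactly at the integers coprime to $M'$. Note that $2\pi j\chi(y)/M=jt/8$. Define

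$$\tilde R(y)=\sum_ja_jr_j^{-67}G_{i_j,r_j}(y)+\sum_{i=0}^md_iq_i(y)+\sum_{j=0}^M\tau_jf_j(y),$$

where $G_{i,r}$ is the function $G_r$ belonging to $g_i$. This is a rational linear expression in the unknowns.

If the rule is strong, impose

$$-\tilde R\preceq W_1.\tag{10}$$

If the rule is weak, take a new unknown $\Theta$ and a new unknown function $z$ of $x$. Impose

$$\Theta(x+1,y)=2\Theta(x,y),\qquad -\tilde R(y)-z(x)\le\Theta(x,y)\le q_0(y)+z(x).\tag{11}$$

This completes the construction.

**7.** We verify the three properties.

*Property (II).* Let a solution on $\Omega$ be given, and define the $g_i$ as in Step 5. If $n$ is coprime to $M'$, then $T(\chi(y_n))=O(n^{-4})$. So (6), (7) and (9) give

$$\tilde R(y_n)=t_n^{67}R(n)+O(n^{66}).$$

For a strong rule, (10) and (A) give $\tilde R(y_n)\ge-O(n^{66})$. Hence $R(n)\ge-O(1/n)$.

For a weak rule, (11) gives, for all $x,y\ge0$,

$$-\tilde R(y)\le z(0)+\Theta(0,y)\le z(0)+2^{-x}\big(q_0(y)+z(x)\big).$$

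By (7), $\limsup_y\big(-\tilde R(y)/t^{67}\big)\le2^{-x}$ for every $x\ge0$. Hence $R(n)\ge-o(1)$.

*Property (I).* Only (10) and (11) remain to be checked. For the intended values $\tilde R(y)=0$ when $y\le0$. When $y\ge1$,

$$\tilde R(y)=t^{67}\bar R(\chi)+c_0t^{67.5}T(\chi),$$

where $\chi=\chi(y)$, and $\bar R$ is the expression (3) with $\bar g_i$ in place of $g_i$. Let $r$ be the largest multiplier. There are two cases.

- If $\chi$ is within $1/(4r)$ of a positive integer $n$ coprime to $M'$, then $\bar R(\chi)=R(n)$. So $\tilde R(y)\ge t^{67}R(n)$.
- Otherwise, for large $y$, the value $T(\chi)$ is at least a fixed positive number. The first term is $O(t^{67.25})$, so $\tilde R(y)\ge0$ for large $y$.

For a strong rule it follows that $\tilde R\ge0$ with finitely many exceptional $y$. As $W_1\ge1$, condition (10) can be satisfied.

For a weak rule it follows that $N(y):=\max(-\tilde R(y),0)$ is $o(q_0(y))$ as $y\to\infty$. Put

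$$\Theta(x,y)=2^x\sqrt{N(y)q_0(y)}.$$

Fix $x\in\mathbb Z$. Then $N(y)\le\Theta(x,y)\le q_0(y)$ whenever $N(y)\le4^{-|x|}q_0(y)$. This covers all but finitely many $y$. So a sufficiently large $z(x)$ satisfies (11).

*Property (III).* Fix any $b$. Take $\psi$, $h$ and the $Q_i$ with their intended values, and let $f_j,q_i,G',G_r,\Theta$ be $0$. Choose large multiples of the weights in Lemma 2.3, and large constants for the functions $z$. All equations then hold on $\mathbb Z^2$. Any prescribed finite set of inequalities also holds, since the weights are positive. □

## 4 Duality theorems

In this section $I$ may be either $\mathbb Z^2$ or $\mathbb N^2$. For $X\subseteq\mathbb R$ put

$$D_X=\{b\in\mathbb R^2:\ b_2>b_1^2\}\cup\{(r,r^2):\ r\in X\}.$$

This set is always convex, and it is $\Sigma^1_1$ if $X$ is.

The first consequence is the counterpart of Theorem 1.2. It shows that for the index sets $\mathbb N^d$, undecidability begins exactly at $d=2$.

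**Theorem 4.1.** *There is a fixed periodic system with $m=2$ such that*

*a) the set of $b\in\mathbb N^2$ for which $(S_b)$ is solvable is $\Sigma^1_1$-complete;*

*b) for some $b\in\mathbb N^2$ the system is solvable, but no solution is bounded by a computable function of $\|k\|$.*

*Proof.* Apply Theorem 1.3 to $D_X$, where $X\subseteq\mathbb N$ is $\Sigma^1_1$-complete. The system is solvable at $(n,n^2)$ exactly when $n\in X$. This proves a).

Let $h$ be a total computable function. By compactness, a solution with $\|u(k)\|\le h(\|k\|)$ exists if and only if every finite subsystem has a solution obeying these bounds. Each of these finite problems is decidable. Hence the set of $n$ for which a computably bounded solution exists at $(n,n^2)$ is arithmetical. It is contained in $X$, and it cannot equal $X$. This proves b). □

When closedness fails, one may hope to repair Farkas' lemma by allowing richer certificates, as in [8] and [12]. These could be infinite multiplier sequences, chains of multipliers, or solutions of a second infinite system. The next theorem excludes all certificates that can be checked by a Borel condition.

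**Theorem 4.2.** *There is a periodic system with $m=2$ such that*

*a) the cone $\operatorname{Im}A+P$ is not a Borel set in the product topology;*

*b) there is no Polish space $Y$ and Borel set $\mathcal C\subseteq\mathbb R^2\times Y$ such that, for every $b$, exactly one of the following holds: $(S_b)$ is solvable, or $(b,\eta)\in\mathcal C$ for some $\eta\in Y$.*

*Proof.* Apply Theorem 1.3 to $D_X$, where $X\subseteq\mathbb R$ is $\Sigma^1_1$ but not Borel. Then $D_X$ is not Borel. It is the preimage of $\operatorname{Im}A+P$ under the continuous map sending $b$ to the constant function $Bb+c$. This proves a).

A set $\mathcal C$ as in b) would make the complement of $D_X$ analytic. Then $D_X$ would be Borel, a contradiction. □

Finally let $m=1$, so that $B$ is a column vector. Consider the pair of programs

$$\begin{array}{ll}(P):&\sup\ b,\qquad Au\ge Bb+c,\\[2pt](D):&\inf\ -\sum_kc^T\eta(k),\qquad A^T\eta=0,\quad\sum_kB^T\eta(k)=1,\quad\eta\ge0,\end{array}$$

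where $\eta$ has finite support. Denote their optimal values by $v_P$ and $v_D$. Weak duality, $v_P\le v_D$, is immediate.

**Theorem 4.3.** *For a real number $\gamma$ the following statements are equivalent:*

*a) the set of rationals smaller than $\gamma$ is $\Sigma^1_1$;*

*b) $\gamma=v_P$ for some periodic system.*

*If a) holds and $\delta\ge\gamma$ is rational, then the system can be chosen with $v_P=\gamma$ and $v_D=\delta$. Moreover, we may prescribe whether $v_P$ is attained.*

*Proof.* Assume b). A rational $r$ is smaller than $\gamma$ exactly when $(S_b)$ is solvable for some $b>r$. This gives a).

Assume a). Then both $(-\infty,\gamma)$ and $(-\infty,\gamma]$ are convex $\Sigma^1_1$ sets. Apply Theorem 1.3 to either one, and add the inequality $0\ge b-\delta$. Then $v_P=\gamma$, and the value is attained exactly in the second case.

The new inequality alone gives $v_D\le\delta$. Every finite subsystem is solvable with $b=\delta$. Applying weak duality on the support of a feasible $\eta$, we get $v_D\ge\delta$. □

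For example, take $\gamma=\sum_{n\in X}4^{-n}$, where $X\subseteq\mathbb N$ is $\Sigma^1_1$-complete, and take $\delta=2$. We obtain a linear program given by finitely many rational numbers whose dual value is 2, and whose primal value is not even arithmetically definable.

We close with an open problem. Our proof uses unknowns of exponential growth in Lemma 2.4, and of unrestricted growth in (11). Bounded solutions, on the other hand, can be replaced by constant ones. We do not know whether the existence of a solution of polynomial growth on $\mathbb Z^2$ is decidable.

**Conclusion.** For rational periodic systems on $\mathbb Z^2$ or $\mathbb N^2$, with real unknowns of unrestricted growth, the sets of solvable parameters are exactly the convex $\Sigma^1_1$ sets. The proof combines a separation argument with a discrete wave whose phase survives averaging over translations. It follows that solvability is $\Sigma^1_1$-complete, and that the closedness assumption in Farkas' lemma cannot be removed by any Borel system of certificates.
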